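\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\V}{\mathcal{V}}

\title{Hardness and Irregularity in Sequential Fundraising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sequential fundraising game of Ban and Koren, $n$ statistically identical contributors decide in turn, and a project takes place if $B$ of them invest. Ban and Koren select the equilibrium in which each player uses the self-enforcing threshold that is best for her ex ante. They ask for an efficient way to compute it, and conjecture that it is unique and continuous in the prior outside finitely many states. We show that, when the density of signal qualities is part of the input, it is PSPACE-hard to tell whether this equilibrium funds a good project with probability above $0.99$ or below $0.01$. This holds for $B=n-1$, at states where the equilibrium is unique. These instances have very unfavorable priors. With moderate priors, it is PSPACE-hard to approximate the probability of completion within a factor $2^B$. Under unanimity both problems are NP-hard. We also refute the conjecture: with two players and a smooth positive density, the exceptional states can be dense in an interval of priors.
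\end{abstract}

\section{Introduction}

A founder calls on the hundred partners of a syndicate, one after another, and needs ninety-nine of them to invest. Each partner has a private impression of the venture, knows how reliable it is, and hears what the earlier partners did. If the venture goes ahead, its investors gain when it is good and lose when it is bad. What are the founder's chances?

The question looks easy. The partners are statistically identical, all want good ventures funded and bad ones dropped, and updating the public belief takes one multiplication. There is a single source of disagreement. A partner who refuses may see the venture go ahead without her, so she has a private reason to be lenient. We show that this is enough to make the partners play out any two-person game of polynomial length, with the founder's fate depending on who wins it.

The model is that of Ban and Koren \cite{BK}. They characterize an equilibrium in which each player picks, among the thresholds that she would not deviate from, the one with the highest expected utility. They analyze it in detail when the target $B$ equals the number of players $n$. They leave the case $1<B<n$ largely open, and call for an efficient dynamic program for it \cite[Section 6.3]{BK}. Their analysis excludes \emph{irregular} states, where the equilibrium is not unique or not continuous in the prior, and they conjecture that there are finitely many of these for bounded $n$ \cite[Section 3.8]{BK}.

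We prove three limits on how far this analysis can be taken. In the first two, the input consists of $B$, $n$, the prior and a piecewise-constant density of signal qualities.

\begin{itemize}
\item For $B=n-1$, it is PSPACE-hard to decide whether their equilibrium funds a good project with probability at least $1-2^{-B}$ or at most $2^{-B}$, even at regular states (Theorem \ref{pspace}, Corollary \ref{gap}). The priors used for this are exponentially small. For prior likelihoods in $[\frac12,1]$, it is PSPACE-hard to approximate the probability of completion within a factor $2^B$. Both bounds extend to every fixed $n-B\ge2$ and to majority rule, without the claim of regularity.
\item For $B=n$, the same two problems are NP-hard, however ties are broken (Theorem \ref{np}).
\item For $B=n=2$, there is a smooth positive density whose irregular states are dense in an interval of priors (Theorem \ref{dense}). The conjecture is therefore false.
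\end{itemize}

The lower bounds concern exact equilibrium, and rely on exponentially small differences in utility. Section \ref{limits} discusses what they leave open.

The three results share one idea. When all must approve, acceptance probabilities multiply. We shape the quality distribution so that a prescribed set of thresholds are equally efficient at screening projects, and so that the players want the total amount of screening to hit a target. They must then solve an additive problem. A Cantor set of thresholds gives the irregular states, and a finite set gives a subset-sum problem.

To reach PSPACE we add rare experts, who can rescue the fundraising after a refusal. A player profits from rescues after later refusals, but not after her own. This has two effects. It makes identical players use the thresholds in a fixed order, so that each takes on a different role. It also lets a player prefer a move that her predecessors dislike, which is all that is needed to alternate winning and losing positions.

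\subsection{Related Work}

Sequential fundraising adds an all-or-nothing target to the cascade models of \cite{Banerjee,BHW}. The work closest to ours is \cite{BK}, whose model and equilibrium selection we use. Cong and Xiao \cite{CX} study such targets with binary signals, and {\AA}stebro et al.\ \cite{AFLV} study them with variable pledges. The simultaneous game is treated in \cite{AKS}. These papers describe equilibrium behavior and information aggregation. We know of no earlier computational lower bound for this game.

Hardness is known in neighboring models, for different reasons. H\k{a}z{\l}a et al.\ \cite{HJMR} prove that Bayesian opinion exchange is PSPACE-hard. Their agents are myopic, and the difficulty lies in inference on a network. Elkind \cite{Elkind} proves PSPACE-completeness for sequential plurality voting with abstention and restricted ballots, where voters have different preferences over many candidates. Tsitsiklis and Athans \cite{TA} prove NP-hardness of decentralized detection using dependent observations, whereas for conditionally i.i.d.\ observations and two hypotheses a common rule is asymptotically optimal \cite{Tsitsiklis}. Our instances have no network, two actions, identical payoff functions and conditionally i.i.d.\ signals.

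We borrow several ideas. That an optimal profile of a common-interest game is an equilibrium is McLennan's observation \cite{McLennan}. Our equally efficient thresholds lie on the boundary of the hazard-rate conditions of \cite{HH,BK}. Encoding sets as digits is due to Karp \cite{Karp}, and subset-sum games between two opponents are PSPACE-complete \cite{FJ}. Our intermediate game resembles planning by a sophisticated present-biased agent \cite{KOR}.

Section \ref{model} states the model. Section \ref{analysis} builds a quality distribution that simulates a finite game, and Section \ref{results} proves the three theorems. Section \ref{voting} covers voting, and Section \ref{discussion} concludes.

\section{Model}\label{model}

The state of the world $\omega\in\{0,1\}$ has prior likelihood $L_0=\Pr[\omega=1]/\Pr[\omega=0]$. Players $1,\dots,n$ publicly invest or decline, in order. If at least $B$ invest, the fundraising \emph{completes} and each investor gets $2\omega-1$. All other payoffs are zero. We write $k=n-B$.

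Each player privately observes a binary signal and its \emph{quality}, the probability that it equals $\omega$. Qualities are i.i.d.\ with a piecewise-continuous density $f$ on $[R,Q]$, where $\frac12\le R<Q<1$. Signals are independent given $\omega$. A player's \emph{type} $t$ is her quality if her signal is $1$, and one minus her quality otherwise. Put $d\nu(t)=f(\max\{t,1-t\})\,dt$. The type has law $t\,d\nu$ when $\omega=1$ and $(1-t)\,d\nu$ when $\omega=0$. We call $t/(1-t)$ its \emph{odds}.

A player with threshold $x$ invests when $t>x$. Her \emph{screen} is the pair of investment probabilities
\[
P=(P_1,P_0)=\Big(\int_{t>x}t\,d\nu,\ \int_{t>x}(1-t)\,d\nu\Big).
\]
We identify thresholds that have the same screen. The threshold $1-x$ has the \emph{mirror} screen $\bar P=(1-P_0,1-P_1)$.

A state $(L,b,m)$ lists the public likelihood, the number of investments still needed, and the number of players left. A \emph{profile} assigns a threshold to each state. The probability of completion $\pi_\omega(L,b,m)$ is $1$ if $b\le0$ and $0$ if $b>m$. Otherwise
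\begin{equation}\label{rec}
\pi_\omega=P_\omega\pi_\omega^++(1-P_\omega)\pi_\omega^-,
\end{equation}
where $\pi^+$ and $\pi^-$ are evaluated at $(L\frac{P_1}{P_0},b-1,m-1)$ and $(L\frac{1-P_1}{1-P_0},b,m-1)$. Ratios $0/0$ are read as limits. Up to positive normalizations, the \emph{gain} of type $t$ from investing and the ex ante \emph{utility} of the threshold are
\[
L\pi_1^+t-\pi_0^+(1-t)\qquad\text{and}\qquad U=LP_1\pi_1^+-P_0\pi_0^+ .
\]
The gain is nondecreasing in $t$, and vanishes at the \emph{cutoff} odds $\pi_0^+/(L\pi_1^+)$. A threshold is \emph{playable} if the types that invest have nonnegative gain and the types that decline have nonpositive gain.

In the equilibrium of \cite[Corollary 3]{BK}, every player uses a playable threshold of maximal utility. Ties go to the larger \emph{discriminator}. For two tied thresholds, the discriminator of each is the utility of using the other while keeping $\pi^+$ unchanged. A state with $2\le b\le m$ is \emph{irregular} if a tie remains, if the equilibrium cutoff is discontinuous in $L$ there, or if one of its two successors is irregular \cite[Corollary 4]{BK}.

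This rule need not prescribe an action at every state, so we prove our bounds for all ways of completing it. A profile is \emph{admissible} if, at each state with $1\le b\le m$, it uses a playable threshold of maximal utility when one exists, and any threshold of nonnegative utility otherwise. Admissible profiles exist, by induction on $m$, and the equilibrium of \cite{BK} is admissible under any tie-breaking. Playable thresholds have nonnegative utility, so \eqref{rec} and induction give, in every admissible profile,
\begin{equation}\label{nonneg}
L\pi_1(L,b,m)\ge\pi_0(L,b,m)\qquad(b\ge1).
\end{equation}

An \emph{instance} consists of $B$ and $n$ in unary, a rational $L_0$, and a piecewise-constant $f$ with rational breakpoints and values.

\section{Analysis}\label{analysis}

\subsection{Preliminaries}

Under unanimity the players have a common interest. The following is implicit in \cite{BK}.

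\begin{lemma}[Unanimity]\label{team}
At every state $(L,b,b)$ there is a playable threshold of maximal utility. The $b$ screens that an admissible profile uses, as long as everyone invests, maximize $L\prod P_1-\prod P_0$ over all $b$-tuples of screens.
\end{lemma}

\begin{proof}
By induction on $b$, the utility of a threshold is the largest value of a tuple that begins with it. An optimal tuple exists by compactness. Its first threshold is playable, since otherwise moving it to the cutoff, with the other screens fixed, would give a better tuple.
\end{proof}

\subsection{The Exact-Sum Game}

Fix integers $B\ge2$ and $k\ge0$, and rationals $q\in(\frac12,1)$ and $\tau\in(0,\frac14]$. Put
\[
\mu=\frac q{1-q},\qquad w_i=kq^{\,i-B}\quad(1\le i\le B).
\]

An \emph{exact-sum game} has a finite nonempty set $I$ of items, with distinct rational sizes $s_j>0$ and rational costs $\kappa_j\ge0$. It has a rational target $T$ that exceeds every size. There are two further choices: $Z$, with size and cost zero, and $E$, with a rational cost $\kappa_E\ge0$.

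A \emph{plan} is a sequence $\jj\in(I\cup\{Z,E\})^B$, and $\kappa(\jj)$ is its total cost. It is \emph{exact} if it has no $E$ and its sizes sum to $T$. It is an \emph{escape} if it has one $E$ and $B-1$ copies of $Z$. Plans of these two kinds, and their prefixes, are \emph{feasible}. Players $1,\dots,B$ choose $j_1,\dots,j_B$ in turn, keeping the prefix feasible. Player $i$ has \emph{loss}
\begin{equation}\label{loss}
\kappa(\jj)+w_is_{j_i},
\end{equation}
where $w_is_E$ means $+\infty$ if $k\ge1$ and $0$ if $k=0$.

Two feasible plans never differ in exactly one position. For two exact plans this holds because sizes are distinct, and for two escapes it is clear. An exact plan that differs from an escape in one position would contain an item of size $T$.

\subsection{The Quality Distribution}

We now turn an exact-sum game into an instance with $n=B+k$. The construction uses a small rational $\eps$, together with
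\[
\theta=\eps^5,\qquad\delta=\eps^8,\qquad\zeta=\eps^{20},\qquad\bar\mu=\mu(1+\theta/\tau).
\]
Let $M$ be the length of the description of the game, $q$, $\tau$, $B$ and $k$, the last two in unary. \emph{Throughout, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are independent of $\eps$ and lie between $2^{-\mathrm{poly}(M)}$ and $2^{\mathrm{poly}(M)}$.} For example, $q^B$, $2q-1$ and every nonzero difference between $T$ and the total size of a plan without $E$ are $\Omega(1)$ in absolute value. All our estimates therefore apply to $\eps=2^{-\mathrm{poly}(M)}$, for a large enough fixed polynomial.

Put $p_Z=1$, $g_Z=0$ and $p_E=\tau$. Using Taylor polynomials, choose rationals with
\begin{align}
p_j&=e^{-\eps s_j}+O(\eps^5),\qquad g_j=\eps s_j-\eps^4\kappa_j\qquad(j\in I),\label{pg}\\
\tau(1-\eps T+g_E)&=e^{-\eps T}-\eps^4\kappa_E+O(\eps^5).\label{gE}
\end{align}
Each choice $j\in I\cup\{Z,E\}$ will be represented by the screen
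\[
P(j)=\big(qp_j,\ (1-q)p_j(1-\theta g_j)\big).
\]
Roughly, almost all qualities are close to $q$. A player who uses $P(j)$ invests on the best fraction $p_j$ of the favorable signals, and $g_j$ measures how much better than average these are.

Add the points $O=(0,0)$, $X=(\delta,\delta^2)$ and $D=(1,1)$. Consider the polygonal line whose \emph{corners} are, in order,
\[
O,\quad X,\quad P(E),\quad P(j)\text{ for }j\in I\text{ by decreasing size},\quad P(Z),
\]
followed by the mirror images in reverse order, ending with $\bar X$ and $D$. The corner $P(Z)$ is its own mirror. Let $\V$ be the set of corners other than $X$ and $\bar X$. We identify a choice $j$ with the corner $P(j)$.

\begin{lemma}[Realization]\label{real}
One can compute in polynomial time a piecewise-constant $f$ for which $\nu$ is supported on disjoint intervals of width $\zeta$, called \emph{bumps}, one for each side of the polygonal line. Moreover:
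\begin{enumerate}
\item The screens of thresholds outside the bumps are exactly the corners. A threshold inside a bump has a screen within $O(\zeta)$ of the corresponding side.
\item Types in the top bump (\emph{positive experts}) have odds $(1+O(\delta))/\delta$. Types in the bottom bump (\emph{negative experts}) have odds $\delta(1+O(\delta))$. All other (\emph{ordinary}) types have odds in $[1/\bar\mu,\bar\mu]$. Every screen has $P_0\le P_1\le\delta+\bar\mu P_0$.
\item Every corner in $\V$ has $P_0\le P_1\le\bar\mu P_0$. Those other than $O$ and $D$ have $\frac{1-P_1}{1-P_0}\le1-\Omega(1)$. Those after $P(Z)$ have $P_1/P_0\le\mu(1-\Omega(\eps))$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{appreal}.
\end{proof}

Under $X$ only positive experts invest, and under $\bar X$ only negative experts decline. We set the prior so that $B$ favorable ordinary signals barely justify the project:
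\[
L_0=\mu^{-B}\big(1+\theta(1-\eps T)+k\delta\big).
\]

\subsection{Values of Plans}

We measure utility in units of $N=\theta(1-q)^B$. For $\jj\in\V^B$, let
\[
G(\jj)=\frac1N\Big(L_0\prod_lP_1(j_l)-\prod_lP_0(j_l)\Big).
\]
When $\jj$ is a plan, expanding in $\theta$ gives
\begin{equation}\label{G}
G(\jj)=\Phi(\jj)+k\eps^3\prod_lp_{j_l}+O(\eps^5),\qquad
\Phi(\jj):=\Big(1-\eps T+\sum_lg_{j_l}\Big)\prod_lp_{j_l}.
\end{equation}

\begin{lemma}[Plans]\label{plans}
A feasible plan has $\Phi(\jj)=e^{-\eps T}-\eps^4\kappa(\jj)+O(\eps^5)$. Every other $\jj\in\V^B$ has $G(\jj)\le e^{-\eps T}-\Omega(\eps^2)$.
\end{lemma}

\begin{proof}
The first statement follows from \eqref{pg} for exact plans, and from \eqref{gE} for escapes.

Take an infeasible plan, and let $S$ be the total size of its entries other than $E$. If it has no $E$, then $S\ne T$. With $y=\eps(S-T)$,
\[
\Phi=e^{-\eps T}e^{-y}(1+y)+O(\eps^4)=e^{-\eps T}-y^2/2+O(\eps^3).
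\]
If it has one $E$, then $S>0$ and
\[
\Phi=e^{-\eps S}(e^{-\eps T}+\tau\eps S)+O(\eps^4)=e^{-\eps T}-(1-\tau)\eps S+O(\eps^2).
\]
If it has $r\ge2$ copies of $E$, then $g_E=1/\tau-1+O(\eps)$ gives $\Phi\le r\tau^{r-1}+O(\eps)\le\frac12+O(\eps)$. In all three cases $G=\Phi+O(\eps^3)$.

A tuple that is not a plan contains $O$ or a corner after $P(Z)$. If it contains $O$, then $G=0$. Otherwise Lemma \ref{real}(3) gives $L_0\prod P_1/\prod P_0\le(1+O(\theta))(1-\Omega(\eps))<1$, so $G<0$.
\end{proof}

\subsection{The Value of Spare Players}

A player who tries a different threshold sends her successors to a state whose equilibrium we do not know. We need a bound that holds whatever they do. For $u,v\ge0$, define
\[
W_b(u,v)=\max_{\jj\in\V^b}\Big(u\prod_lP_1(j_l)-v\prod_lP_0(j_l)\Big),\qquad W_0(u,v)=u-v .
\]

\begin{lemma}[Arbitrary Continuations]\label{any}
Let $u,v=O(1)$ satisfy $u\bar\mu^b\le(1+O(\theta))v$. Suppose $b\ge0$ investments are needed from $m\le n$ players, who use arbitrary history-dependent thresholds. Their probabilities of completion satisfy
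\[
u\pi_1-v\pi_0\le W_b(u,v)+O(\delta).
\]
In particular, $u\pi_1-v\pi_0\le O(\delta)$ if $u\bar\mu^b\le v$.
\end{lemma}

\begin{proof}
Every screen is within $O(\delta)$ of the convex hull of $\V$. At each history, replace the screen in \eqref{rec} by such a nearby point. This changes $\pi_\omega$ by $O(\delta)$. We show by induction on $m$ that the modified probabilities satisfy the bound with no error term.

If $b=0$ there is equality. If $b>m$, the left side is $0$, and $W_b\ge0$ because $O\in\V$. Otherwise let $P$ be the first point used. Since $P_0\le P_1\le\bar\mu P_0$, the hypothesis holds with the same constant after either action. By induction, $u\pi_1-v\pi_0$ is at most
\[
W_{b-1}(uP_1,vP_0)+W_b\big(u(1-P_1),v(1-P_0)\big).
\]
This is convex in $P$, so it suffices to bound it for $P\in\V$. At $P=O$ it equals $W_b(u,v)$. At any other corner, Lemma \ref{real}(3) gives $u(1-P_1)\bar\mu^b\le v(1-P_0)$, so the second term is $0$. The first is at most $W_b(u,v)$ by definition.
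\end{proof}

On the equilibrium path we need the $O(\delta)$ term precisely. After a refusal, ordinary signals can no longer justify the project, and the remaining players wait for a positive expert.

\begin{lemma}[Rescue]\label{rescue}
Let $1\le b\le m\le n$, $r=m-b+1$ and $\Omega(1)\le L\mu^b\le1-\Omega(1)$. In every admissible profile,
\[
\pi_1(L,b,m)=r\delta(1+O(\delta)),\qquad\pi_0(L,b,m)=r\delta^2(1+O(\delta)).
\]
If $r=1$, the optimal tuples of Lemma \ref{team} are exactly the permutations of $(X,\bar X,\dots,\bar X)$.
\end{lemma}

\begin{proof}
See Appendix \ref{apprescue}.
\end{proof}

\subsection{Equilibrium Characterization}

To a feasible prefix $\hh=(j_1,\dots,j_{i-1})$ we associate the state reached when players $1,\dots,i-1$ use these screens and all invest.

\begin{proposition}[Simulation]\label{sim}
Fix an admissible profile. At the state of each feasible prefix of length less than $B$, a playable threshold of maximal utility exists. Every such threshold is a choice that keeps the prefix feasible. Given the later players' choices, it minimizes the loss \eqref{loss} up to an additive $O(\eps)$.

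At the initial state, $\pi_1=q^B(\rho+O(\eps))$ and $\pi_0=(1-q)^B(\rho+O(\eps))$, where $\rho=1$ if the resulting plan is exact and $\rho=\tau$ if it is an escape.
\end{proposition}

\begin{proof}
We use backward induction on $i$. Put $u=L_0\prod_{l<i}P_1(j_l)$ and $v=\prod_{l<i}P_0(j_l)$. Player $i$'s utility is a fixed positive multiple of
\[
\hat U(P;\pi^+)=(uP_1\pi_1^+-vP_0\pi_0^+)/N .
\]

\emph{Step 1: feasible choices.} Let $(\hh,j_i)$ be feasible. By induction, the later players extend it to a feasible plan $\jj$ as long as they invest. The event that players $i,\dots,B$ all invest contributes $G(\jj)$ to $\hat U$.

Suppose instead that $d\in\{i+1,\dots,B\}$ is the first player to decline. If $k=0$ the fundraising fails. If $k\ge1$, the new state $(L,b,m)$ has $m-b+1=k$ and
\[
L\mu^b=(1+O(\theta))\frac{1-P_1(j_d)}{1-P_0(j_d)} .
\]
The fraction lies between $1-q$ and $1-\Omega(1)$, so Lemma \ref{rescue} applies. In both cases the branch contributes
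\[
k\delta L_0\big(1-P_1(j_d)\big)\prod_{l<d}P_1(j_l)+O(\delta^2)
\]
to $N\hat U$. The sum over $d$ telescopes to $k\delta L_0\big(\prod_{l\le i}P_1(j_l)-\prod_{l\le B}P_1(j_l)\big)+O(\delta^2)$. Dividing by $N$ and adding \eqref{G}, we get from Lemma \ref{plans}
\begin{equation}\label{key}
\hat U=e^{-\eps T}-\eps^4\kappa(\jj)+\eps^3w_i\prod_{l\le i}p_{j_l}+O(\eps^5).
\end{equation}

\emph{Step 2: midpoints and infeasible corners.} Let $P$ be the midpoint of a side, or a corner that is not a feasible choice after $\hh$. We claim that, for $\pi^+$ generated by any thresholds of the later players,
\begin{equation}\label{bad}
\hat U(P;\pi^+)\le e^{-\eps T}-\Omega(\eps^2).
\end{equation}
Replace $X$ by $O$ and $\bar X$ by $D$, which changes $\hat U$ by $O(\delta/\theta)=O(\eps^3)$. Now $P$ is the average of two corners $j,j'\in\V$, which are either distinct or both infeasible. Apply Lemma \ref{any} with weights $(uP_1,vP_0)$ and $b=B-i$. Its hypothesis holds because $L_0\bar\mu^B=1+O(\theta)$. It gives
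\[
\hat U(P;\pi^+)\le\max_{\jj'\in\V^{B-i}}\tfrac12\big(G(\hh,j,\jj')+G(\hh,j',\jj')\big)+O(\eps^3).
\]
At most one of the two tuples is feasible, since feasible plans never differ in exactly one position. Lemma \ref{plans} and \eqref{G} give \eqref{bad}.

\emph{Step 3: thresholds inside a bump.} If such a threshold is playable, the type at the threshold has zero gain. All types in the bump then have gain $O(\zeta)$. With $\pi^+$ fixed, the threshold and the midpoint of the side have the same $\hat U$ up to $O(\zeta/\theta)$. So \eqref{bad} holds for this threshold too.

\emph{Step 4: feasible choices are playable.} Fix a feasible choice and its own $\pi^+$. By \eqref{key} and \eqref{bad}, moving its screen to the midpoint of either adjacent side lowers $\hat U$ by $\Omega(\eps^2)$. Hence the integral of the gain is at least $\Omega(\eps^2\theta)$ on the bump just above the threshold, and at most $-\Omega(\eps^2\theta)$ on the bump just below. A bump has mass at most $1$, and the gain varies by $O(\zeta)$ on it. So the gain is positive throughout the first bump and negative throughout the second. By monotonicity, no type wants to deviate.

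\emph{Step 5: the selection.} The finitely many feasible choices are thus playable, and are better than all other playable thresholds. If $\hh$ contains $E$, only $Z$ is feasible. Otherwise, for $j_i\ne E$ we have $\prod_{l\le i}p_{j_l}=1-\eps\sum_{l\le i}s_{j_l}+O(\eps^2)$, and \eqref{key} becomes
\[
\hat U=C_{\hh}-\eps^4\big(\kappa(\jj)+w_is_{j_i}\big)+O(\eps^5),
\]
where $C_{\hh}$ does not depend on the choice. When $k=0$ this also holds for $j_i=E$. When $k\ge1$, choosing $E$ gives $C_{\hh}-\eps^3w_i(1-\tau)+O(\eps^4)$, which is worse than any other feasible choice. This completes the induction.

Finally, $\pi_\omega=\prod_lP_\omega(j_l)+O(\delta)$ by Lemma \ref{rescue}, and $\prod_lp_{j_l}=\rho+O(\eps)$.
\end{proof}

\section{Solution Properties}\label{results}

Say that an instance \emph{encodes} a statement, with parameters $q$ and $\tau$, if the following holds at its initial state in every admissible profile. The ratios $\pi_1/q^B$ and $\pi_0/(1-q)^B$ are both at least $1-\tau$ if the statement is true, and both at most $2\tau$ if it is false.

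\subsection{Non-Unanimous Decisions}

In \emph{Node Kayles}, two opponents alternately pick a node of a graph that is neither equal nor adjacent to a node already picked. The first who cannot move loses. Deciding whether the first mover wins is PSPACE-complete \cite{Schaefer}.

\begin{theorem}[One Refusal Suffices]\label{pspace}
Given a graph, rationals $q\in(\frac12,1)$ and $\tau\in(0,\frac14]$, and $k\ge1$ in unary, one can compute in polynomial time an instance with $n=B+k$ that encodes ``the first mover wins Node Kayles''. The target $B$ depends only on the graph. For $k=1$, a playable threshold of maximal utility exists at every undecided state that is reached, and the initial state is regular.
\end{theorem}

\begin{proof}
\emph{The items.} We may assume that the graph has $\ell\ge2$ nodes. Let $A$ be the set of its nodes and edges. For a node $z$, let $A_z$ consist of $z$ and its incident edges. A sequence of nodes is legal exactly when its sets $A_z$ are pairwise disjoint.

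Put $B=\ell+1+|A|\ge5$, and list $A$ as $a_{\ell+2},\dots,a_B$. Let $\Gamma$ consist of $A$, stage tokens $\alpha_1,\dots,\alpha_B$, and link tokens $\beta_1,\dots,\beta_{\ell+2}$. Each item is a subset of $\Gamma$ and has a \emph{stage} $i$.

\begin{center}
\begin{tabular}{llll}
\toprule
Item & Stages & Set & Cost\\
\midrule
Move$(i,z)$ & $1\le i\le\ell$ & $\{\alpha_i,\beta_i\}\cup A_z$ & $3w_i-1$\\
Stop$(i)$ & $1\le i\le\ell+1$ & $\{\alpha_i,\beta_i,\beta_{i+1}\}$ & $0$\\
Idle$(i)$ & $2\le i\le\ell+1$ & $\{\alpha_i,\beta_{i+1}\}$ & $0$\\
Fill$(i)$ & $\ell+2\le i\le B$ & $\{\alpha_i,a_i\}$ & $0$\\
Skip$(i)$ & $\ell+2\le i\le B$ & $\{\alpha_i\}$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

Note that $w_1\ge\dots\ge w_B\ge1$. Number the elements of $\Gamma$ from $1$, and for $Y\subseteq\Gamma$ let $c(Y)=w_1^{-1}\sum_{y\in Y}(B+1)^{-y}$. Then $w_i\,c(Y)<1/B$ for every $i$. Let $K=5+\lceil3\sum_iw_i\rceil$. An item with stage $i$ and set $Y$ has size $Ki+c(Y)$, plus $3$ if it is a Stop. Put
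\[
T=K\,B(B+1)/2+3+c(\Gamma),\qquad\kappa_E=w_1(K+3)-\tfrac12 .
\]
The sizes are distinct and smaller than $T$.

\emph{The exact plans.} The terms $c(Y)$ of a plan sum to less than $1$, and adding them in base $B+1$ causes no carry. So the sets of an exact plan partition $\Gamma$. In particular, it has one item of each stage and no $Z$.

For $i\le\ell$, the token $\beta_{i+1}$ is covered exactly once. So the item of stage $i+1$ is an Idle exactly when the item of stage $i$ is a Stop or an Idle. Sorted by stage, an exact plan is therefore a legal sequence of Moves, one Stop, Idles up to stage $\ell+1$, and the Fills and Skips that cover the rest of $A$. Conversely, every reordering of such a sequence is exact.

\emph{The order of play.} Fix an admissible profile and apply Proposition \ref{sim}. Every comparison below has a margin $\Omega(1)$, so the $O(\eps)$ error has no effect.

Suppose that a feasible prefix consists of items of stages $1,\dots,i-1$. Some item of stage $i$ is a feasible choice, and its loss is at most $3\sum_lw_l+w_i(Ki+4)$. An item of a later stage has loss at least $w_iK(i+1)$, which is larger by at least $1$. For $i\ge2$, neither $Z$ nor $E$ is feasible. So player $i$ picks an item of stage $i$, unless $i=1$ and she starts an escape.

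\emph{Winning and losing.} Consider a legal prefix of $i-1$ Moves, with $2\le i\le\ell+1$. We claim that the cost incurred from stage $i$ on is $3w_i-1$ if the Kayles position is winning for the side to move, and $0$ if it is losing.

For $i=\ell+1$ no move is left. The player stops, and nothing after a Stop has a cost. For smaller $i$, subtract past costs and $w_iKi$ from the loss. By backward induction, what remains is
\begin{equation}\label{three}
\begin{cases}
3w_i-1&\text{for a Move to a losing position},\\
3w_i&\text{for Stop},\\
3w_i-1+(3w_{i+1}-1)\ \ge\ 3w_i+1&\text{for a Move to a winning position},
\end{cases}
\end{equation}
plus a term $w_i\,c(Y)\in(0,\frac14)$. So the player moves to a losing position if there is one, and stops otherwise. This proves the claim.

Player $1$ also faces \eqref{three}. She may in addition choose $E$, whose loss is infinite, or $Z$, which forces an escape. On the scale of \eqref{three}, the loss of $Z$ is $\kappa_E-w_1K=3w_1-\frac12$. She therefore starts an exact plan if the first mover wins, and an escape otherwise. By Proposition \ref{sim}, the instance encodes the statement.

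\emph{Regularity for $k=1$.} While everyone invests, each player's best choice is unique by a margin $\Omega(1)$. Indeed, Moves to losing positions have distinct values $c(Y)$, the items after a Stop are forced, and in an escape $E$ is left to player $B$.

After a refusal, the game is a unanimity game. By Lemmas \ref{team} and \ref{rescue}, the best playable screens are $X$ when $b=1$, and $X$ and $\bar X$ when $b\ge2$. The discriminator of $\bar X$ is the value of $(X,X,\bar X,\dots,\bar X)$, which is $L\delta^2(1+O(\delta))>0$. That of $X$ is the value of $(\bar X,\dots,\bar X)$, which is $L-1+O(\delta)<0$. So the tie is resolved for $\bar X$. If this player invests, Lemma \ref{rescue} applies again, and if she declines the fundraising fails.

All our estimates remain valid if $L_0$ is multiplied by $1+O(\eps^{10})$. So the same screens are used for all nearby priors. At each state reached, $\pi^+$ is locally constant in $L$, and the cutoff is continuous.
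\end{proof}

\begin{corollary}[Inapproximability]\label{gap}
Let $n-B$ be any fixed positive integer, or let $n=2B-1$. The following tasks are PSPACE-hard, even if the answer need only be correct for some admissible profile.
\begin{enumerate}
\item Distinguishing $\pi_1\ge1-2^{-B}$ from $\pi_1\le2^{-B}$.
\item Approximating the total probability of completion $(L_0\pi_1+\pi_0)/(1+L_0)$ within a factor $2^B$, on instances with $L_0\in[\frac12,1]$.
\end{enumerate}
For $n-B=1$, both remain hard on instances whose initial state is regular.
\end{corollary}

\begin{proof}
For the first task, take $\tau=2^{-B-1}$ and $q=1-\tau/B$, so that $q^B\ge1-\tau$. For the second, take $\tau=4^{-B-1}$ and choose $q$ so that $\mu=1+\frac1{2B}$. Then $\mu^{-B}\in[e^{-1/2},\frac23]$, and the two cases differ by a factor of at least $(1-\tau)/(2\tau)>4^B$.
\end{proof}

\subsection{Unanimity Decision}

\emph{Exact Cover} asks whether a given family of subsets of a finite set $\Gamma$ contains a partition of $\Gamma$. It is NP-complete \cite{Karp}.

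\begin{theorem}[Unanimity Is NP-Hard]\label{np}
Given an Exact Cover input and rationals $q\in(\frac12,1)$ and $\tau\in(0,\frac14]$, one can compute in polynomial time an instance with $n=B$ that encodes ``an exact cover exists''. Both tasks of Corollary \ref{gap} are NP-hard for $n=B$.
\end{theorem}

\begin{proof}
We may assume that the family consists of $B\ge2$ distinct nonempty proper subsets of $\Gamma=\{1,\dots,|\Gamma|\}$. Each set $Y$ is an item with cost $0$ and size $\sum_{y\in Y}(B+1)^{-y}$. Let $T$ be the same sum over $\Gamma$, and let $\kappa_E=1$. The exact plans are the exact covers, padded with copies of $Z$.

Since $k=0$, every player's loss is the total cost, which is $0$ or $1$. By Proposition \ref{sim} and backward induction, the plan played has minimal cost. So it is exact if and only if an exact cover exists. The parameters of Corollary \ref{gap} give the last statement.
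\end{proof}

\subsection{Irregular States}

The densities above are concentrated on narrow intervals. A smooth density with a wide support can also produce erratic behavior.

\begin{theorem}[Dense Irregular States]\label{dense}
There is a density $f$, positive and $C^\infty$ on an interval $[R,Q]\subset(\frac12,1)$, for which the priors $L$ with $(L,2,2)$ irregular are dense in $[0.02,0.08]$. Under every tie-breaking rule, the first player's screen is discontinuous at a dense set of these priors.
\end{theorem}

\begin{proof}
Let $\mathcal C$ be the middle-thirds Cantor set built on $[\ln0.4,\ln0.8]$, and let $\mathcal K=\exp(\mathcal C)$. The standard Cantor set added to itself is $[0,2]$. So the products of two elements of $\mathcal K$ fill $[0.16,0.64]$.

Since $\mathcal K$ is closed, there is a $C^\infty$ function $\chi\ge0$ on $\mathbb R$ whose zero set is $\mathcal K$. Put
\[
\Psi(p)=p^2/4+\eta\,p\,\chi(p).
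\]
For small $\eta>0$, we have $\Psi''>0$ and $0<\Psi'<1$ on $[0,1]$, and the solution $p^*$ of $p+\Psi(p)=1$ exceeds $0.8$. Draw $p$ from the density $1+\Psi'$ on $[0,p^*]$, and let the quality be $1/(1+\Psi'(p))$. The qualities fill an interval $[R,Q]\subset(\frac12,1)$, with the smooth positive density $(1+\Psi')^3/\Psi''$.

Thresholds above $\frac12$ have screens $(p,\Psi(p))$ with $p\le p^*$. As the threshold falls below $\frac12$, $P_0$ grows at least as fast as $P_1$, so $P_0-P_1^2/4$ does not decrease. Hence every screen has $P_0\ge P_1^2/4$, with equality exactly when $P_1\in\mathcal K\cup\{0\}$.

For two screens $P,P'$, put $y=P_1P_1'$. Then
\[
Ly-P_0P_0'\ \le\ Ly-y^2/16\ \le\ 4L^2 .
\]
Both are equalities exactly when $P_1,P_1'\in\mathcal K$ and $y=8L$. This is achievable for every $L\in[0.02,0.08]$. By Lemma \ref{team}, the equilibrium screens at these priors satisfy
\[
P_1\in\mathcal K,\qquad P_1'\in\mathcal K,\qquad P_1P_1'=8L .
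\]
Suppose that the first player's $P_1$ were continuous in $L$ on some subinterval. Since $\mathcal K$ contains no interval, $P_1$ would be constant there. But then $P_1'=8L/P_1$ would cover an interval inside $\mathcal K$, a contradiction. The screen is a continuous function of the cutoff, so every subinterval contains an irregular state.
\end{proof}

For small $\eta$, this density is close to $2/x^3$ at quality $x$, and its support is close to $[1/\sqrt2,1]$.

\section{Sequential Voting}\label{voting}

In the voting variant of \cite{BK}, all players receive the payoff, including those who declined. Under unanimity the two games coincide. Theorems \ref{np} and \ref{dense} therefore hold for sequential voting as stated.

The proof of Theorem \ref{pspace} does not carry over. A voter also profits from a rescue that follows her own refusal. The telescoping sum in Step 1 would then start at $d=i$, and her own choice would drop out of the product in \eqref{key}. The conflict that we use comes entirely from excluding decliners from the payoff.

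\section{Discussion}\label{discussion}

\subsection{Conclusions}

Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm computes the equilibrium of \cite{BK} for general quality distributions, or even roughly estimates its probability of completion. This is so with a single spare player, where there are only $O(n^2)$ undecided histories. The difficulty lies in each player's comparison of the continuations that her different thresholds would induce. Excluding irregular states does not remove it, and those states need not be few.

\subsection{The Role of Precision}\label{limits}

The players in our reductions respond to exponentially small differences in utility, and the density depends on the input. The results do not rule out fast algorithms for approximate equilibria, for other equilibrium selections, or for a fixed density such as the uniform one. Nor do they show that welfare is hard to approximate. The exact plans and the escapes have very different probabilities of completion, but almost the same value of $L_0\pi_1-\pi_0$. What is hard to predict is the fundraiser's outcome.

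\subsection{Future Work}

Three questions remain. Does the additive gap of Corollary \ref{gap}(1) persist when the prior is bounded away from zero? Is prediction hard for one fixed density? Is the problem in PSPACE? The last is not immediate, since for a general density the players solve nested optimization problems over the reals.

\begin{thebibliography}{99}
\bibitem{AKS} Arieli, I., Koren, M., and Smorodinsky, R. (2018). The one-shot crowdfunding game. In \emph{EC '18}. arXiv:1805.11872.
\bibitem{AFLV} {\AA}stebro, T., Fern\'andez, M., Lovo, S., and Vulkan, N. (2024). Herding in equity crowdfunding. \emph{RAND Journal of Economics}, 55(3):403--441.
\bibitem{BK} Ban, A. and Koren, M. (2020). Mutual insurance and delegation in sequential fundraising. arXiv:2005.10711.
\bibitem{Banerjee} Banerjee, A. (1992). A simple model of herd behavior. \emph{Quarterly Journal of Economics}, 107(3):797--817.
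\bibitem{BHW} Bikhchandani, S., Hirshleifer, D., and Welch, I. (1992). A theory of fads, fashion, custom, and cultural change as informational cascades. \emph{Journal of Political Economy}, 100(5):992--1026.
\bibitem{CX} Cong, L.~W. and Xiao, Y. (2024). Information cascades and threshold implementation: Theory and an application to crowdfunding. \emph{Journal of Finance}, 79(1).
\bibitem{Elkind} Elkind, E. (2026). Subgame-perfect Nash equilibria of plurality voting with abstention: A PSPACE-completeness result for restricted ballots. arXiv:2609.24292.
\bibitem{FJ} Fearnley, J. and Jurdzi\'nski, M. (2015). Reachability in two-clock timed automata is PSPACE-complete. \emph{Information and Computation}, 243:26--36.
\bibitem{HJMR} H\k{a}z{\l}a, J., Jadbabaie, A., Mossel, E., and Rahimian, M.~A. (2019). Reasoning in Bayesian opinion exchange networks is PSPACE-hard. In \emph{COLT 2019}. arXiv:1809.01077.
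\bibitem{HH} Herrera, H. and H\"orner, J. (2012). A necessary and sufficient condition for information cascades. Working paper.
\bibitem{Karp} Karp, R.~M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103.
\bibitem{KOR} Kleinberg, J., Oren, S., and Raghavan, M. (2016). Planning problems for sophisticated agents with present bias. In \emph{EC '16}.
\bibitem{McLennan} McLennan, A. (1998). Consequences of the Condorcet jury theorem for beneficial information aggregation by rational agents. \emph{American Political Science Review}, 92(2):413--418.
\bibitem{Schaefer} Schaefer, T.~J. (1978). On the complexity of some two-person perfect-information games. \emph{Journal of Computer and System Sciences}, 16(2):185--225.
\bibitem{Tsitsiklis} Tsitsiklis, J.~N. (1988). Decentralized detection by a large number of sensors. \emph{Mathematics of Control, Signals and Systems}, 1(2):167--182.
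\bibitem{TA} Tsitsiklis, J.~N. and Athans, M. (1985). On the complexity of decentralized decision making and detection problems. \emph{IEEE Transactions on Automatic Control}, 30(5):440--446.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{real}}\label{appreal}

\begin{proof}
Let $(\Delta_1,\Delta_0)$ be the increment along a side between $O$ and $P(Z)$. The first side has $\Delta_1/\Delta_0=1/\delta$. For the others, write $\Delta_1/\Delta_0=\mu/(1-\theta a)$. Between two choices, $a$ is the increment of $pg$ divided by the increment of $p$. By \eqref{gE}, $\tau g_E=(1-\tau)(1-\eps T)+O(\eps^2)$. Together with \eqref{pg}, this gives
\[
a=\begin{cases}
1/\tau-1+O(\eps)&\text{from $X$ to $E$},\\
-1+\eps T+O(\eps^2)&\text{from $E$ to the largest item},\\
-1+\eps(s+s')/2+O(\eps^2)&\text{between consecutive sizes $s>s'\ge0$}.
\end{cases}
\]
Since $T$ exceeds every size, successive values of $a$ fall by $\Omega(\eps)$. So the ratios $\Delta_1/\Delta_0$ fall by at least $\Omega(\eps\theta)$ at each corner. All but the first lie between $1+\Omega(1)$ and $\bar\mu-\Omega(\theta)$.

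For each of these sides, spread mass $\Delta_1+\Delta_0$ uniformly on the interval of width $\zeta$ centered at $\Delta_1/(\Delta_1+\Delta_0)$. The intervals are disjoint and lie in $(\frac12,1)$. The total mass is $P_1(Z)+P_0(Z)=1$, so this defines a density $f$.

Each bump adds exactly $(\Delta_1,\Delta_0)$ to the screen. A fraction of a bump adds that fraction of the increment, up to $O(\zeta)$. With the mirror symmetry, this proves part 1 and the odds in part 2. The inequality $P_0\le P_1$ holds because the odds increase with the type. The inequality $P_1\le\delta+\bar\mu P_0$ holds because positive experts contribute at most $\delta$ to $P_1$.

For part 3, a choice $j$ has $P_1/P_0=\mu/(1-\theta g_j)\le\bar\mu$. Both $P(j)$ and its mirror have $P_1-P_0=(2q-1)p_j+O(\theta)=\Omega(1)$, which bounds $\frac{1-P_1}{1-P_0}$. For $j\ne Z$, the mirror of $P(j)$ has
\[
\frac{P_1}{P_0}=\frac{1-(1-q)p_j}{1-qp_j}+O(\theta).
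\]
As a function of $p_j$, the fraction equals $\mu$ at $1$ and has derivative at least $2q-1$. Since $p_j\le1-\Omega(\eps)$, the ratio is at most $\mu(1-\Omega(\eps))$. Finally, $D$ has ratio $1$.
\end{proof}

\section{Proof of Lemma \ref{rescue}}\label{apprescue}

\begin{proof}
By Lemma \ref{real}(2), a cutoff between $\mu(1+\Omega(1))$ and $O(1)$ gives the screen $X$. A cutoff between $\delta(1+\Omega(1))$ and $O(\delta)$ gives $\bar X$.

\emph{The case $r=1$.} The tuple $(X,\bar X,\dots,\bar X)$ has value at least $L\delta/2$. Take an optimal tuple. Its value is positive and $L\mu^b\le1-\Omega(1)$, so some player $i$ has $P_1/P_0\ge\mu(1+\Omega(1))$. Since $P_1\le\delta+\bar\mu P_0$, she has $P_1=O(\delta)$. The product of all the $P_1$ is at least $\delta/2$. So every other player has $P_1=\Omega(1)$, and hence $1\le P_1/P_0\le\bar\mu(1+O(\delta))$.

Each screen is optimal given the others. Its cutoff is therefore $1/L$ divided by the product of the other ratios $P_1/P_0$. For player $i$ this lies between $\mu(1+\Omega(1))$ and $1/L$, so she uses $X$. For any other player it then lies between $\mu^2\delta$ and $\delta/L$, so that player uses $\bar X$. The formulas for $\pi_\omega$ follow from Lemma \ref{team}.

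\emph{The case $r\ge2$.} We use induction on $m$. If $b=1$, the cutoff is $1/L$ and only $X$ is playable. A refusal multiplies $L$ by $1-O(\delta)$ and lowers $r$ by one. The claim follows from \eqref{rec}.

Let $b\ge2$. A screen with $P_1\ge\sqrt\delta$ has $1\le P_1/P_0\le\bar\mu(1+O(\sqrt\delta))$. So the induction hypothesis applies after an investment, with the same $r$, and the cutoff is $(1+O(\delta))\delta/L$. Among these screens, exactly $\bar X$ is playable. Its utility is $rL\delta(1+O(\delta))$.

Now take a screen with $P_1<\sqrt\delta$. Negative experts do not invest. Positive experts contribute at most $L\delta$ to the utility. The ordinary types that invest have $\nu$-mass at most $P_1+P_0\le2\sqrt\delta$. Each has gain at most $O(\delta)$, by Lemma \ref{any} with weights $(Lt,1-t)$ and $b-1$ investments needed. So the utility is at most $L\delta(1+O(\sqrt\delta))$. Since $r\ge2$, the player uses $\bar X$.

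Her refusal has probability $\delta^2$ when $\omega=1$ and $\delta$ when $\omega=0$, and it leads to likelihood $L\delta$. There, \eqref{nonneg} gives $\pi_0^-\le L\delta\pi_1^-$, while Lemma \ref{any} with weights $(L,1)$ gives $L\pi_1^--\pi_0^-\le O(\delta)$. Hence $\pi_1^-=O(\delta)$ and $\pi_0^-=O(\delta^2)$. The refusal contributes $O(\delta^3)$ to each $\pi_\omega$, and \eqref{rec} gives the claim.

Each level of the induction weakens the constants of the hypothesis by a factor of at most $2\mu$, and adds one relative error $O(\delta)$. There are at most $n$ levels, so all constants stay within $2^{\pm\mathrm{poly}(M)}$.
\end{proof}

\end{document}
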